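# Accumulated Barzilai–Borwein steplengths follow the noise: convergence criteria for SGD-BB

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods SGD-BB of Tan, Ma, Dai and Qian and TRishBB_v2 of Bellavia, Morini and Yousefi compute Barzilai–Borwein steplengths from stochastic gradients accumulated over an epoch. We show that their convergence is decided by an exponent $\chi$ that depends on the gradient noise and not on the Hessian.

Without geometric smoothing, and apart from a borderline case, the methods converge to a minimizer with probability zero. With smoothing, the steplength of a convergent run is $k^{\chi-1+o(1)}$. Convergence to a minimizer is impossible if $\chi<0$ or $\chi>1$. If $0<\chi<1$ and the initial steplengths or the upper threshold are small, we prove convergence results for nonconvex functions and find the exact rate exponent for strongly convex ones.

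For long epochs, smoothed SGD-BB with its published weights fails in dimension at most five for every noise covariance, and it converges under isotropic noise from dimension six on. With the weights of TRishBB_v2 it converges in every dimension and for every covariance.

**Keywords:** stochastic gradient methods, Barzilai–Borwein method, adaptive steplengths, almost sure convergence.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is accessible through unbiased stochastic gradients $g(x,\omega)$. Finite sums, with $\omega$ a random mini-batch, are one example. Expected losses are another.

The Barzilai–Borwein (BB) steplength $s^Ts/s^Ty$ estimates an inverse curvature from a difference $s$ of iterates and a difference $y$ of gradients [2]. The SGD-BB method [14] forms $s$ over a whole epoch and forms $y$ from moving averages of stochastic gradients. It needs no function values and no extra gradients, and it comes with an optional geometric smoothing of the steplengths. The same pair drives TRishBB_v2, the best performer among the trust-region methods of [4]. We call these steplengths *accumulated*.

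The purpose of such rules is to find suitable steplengths without a prescribed schedule. We determine when they do so. The accumulated steplength is the previous steplength times a random ratio, and we let $\chi$ be the mean logarithm of this ratio when the iterate is held fixed. Under nondegenerate noise we prove the following.

- **Without smoothing the methods do not converge to a minimizer** (Theorem 3.1). This covers SGD-BB and TRishBB_v2, except for one borderline case that does not arise for finite sums.
- **With smoothing, $\chi$ decides.** Convergence to a stationary point requires $0\le\chi\le1$ (Theorem 3.2). The strict inequalities, in a uniform form, are sufficient when the initial steplengths or the upper threshold are small (Theorems 3.3 and 3.4). For strongly convex $f$, the optimality gap has decay exponent exactly $1-\chi$.
- **The published parameters have a critical dimension** (Theorem 4.1). For long epochs, the weights of [14] give $\chi<0$ whenever $n\le5$, and $0<\chi<1$ for isotropic noise when $n\ge6$. The weights of [4] always give $0<\chi<1$ at stationary points. Combined with the smoothing of [14], they yield a convergent method.

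Section 2 describes the algorithms and defines $\chi$. Section 3 contains the convergence analysis, Section 4 evaluates $\chi$, and Section 5 lists what remains open. Technical proofs are in the appendices.

**Notations.** The Euclidean norm is $\|\cdot\|$. The index $k$ counts epochs, and $\mathbb E_k,\mathbb P_k$ are conditional on the samples of epochs $0,\dots,k-1$. Positive constants $c,C$ may change from line to line. Standard martingale results are used as in [6].

### 1.1 Related works and motivations

In [14], convergence is proved for a variance-reduced method whose BB steplength uses full gradients, while SGD-BB is supported by experiments. The lack of a theory for SGD-BB is pointed out in [4], where failures of the method without thresholds are also reported. The analysis in [4] holds for arbitrary steplengths above a positive threshold. It gives convergence to a neighbourhood and does not use the BB formula.

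Other stochastic BB analyses force the steplengths into a shrinking interval [3, 9], or combine same-sample pairs with variance reduction [7]. It is known that pairs built from different samples are polluted by noise [13]. We know of no earlier result that determines the behaviour of the accumulated rule itself.

The multiplicative form of the rule is noted, for uniform weights, in [14, eq. (4.2)], and it recalls Kesten's rule [8]. The closest theoretical work is by Plakhov and Cruz [11]. In dimension one, they multiply the steplength by one of two constants according to the signs of successive observations, and they prove a dichotomy between divergence and possibly premature convergence. The idea of studying the mean logarithm of the multiplier near the limit point is already there. Here the multiplier is unbounded and depends on the dimension, and smoothing creates a third regime in which the method converges to the solution.

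To exclude convergence to a given point, we use a conditional escape estimate in the manner of Pemantle [10].

## 2 Accumulated Barzilai–Borwein Algorithms

The samples $\omega_{k,t}$ below are independent and identically distributed.

> **Algorithm 1.** Choose $x_0\in\mathbb R^n$, $m\ge2$, $\beta\in(0,1)$, $\varepsilon\ge0$, $\mu_{\max}\in(0,\infty]$ and positive numbers $\mu_0,\mu_1\le\mu_{\max}$. Set $\bar\mu_1=\mu_1$ and $w_t=(1-\beta)\beta^{m-1-t}$. For $k=0,1,\dots$:
>
> 1. Set $x_{k,0}=x_k$. For $t=0,\dots,m-1$, compute $g_{k,t}=g(x_{k,t},\omega_{k,t})$ and $x_{k,t+1}=x_{k,t}-\mu_kg_{k,t}$.
> 2. Set $x_{k+1}=x_{k,m}$ and $\bar g_k=\sum_tw_tg_{k,t}$.
> 3. If $k\ge1$, set $s_k=x_{k+1}-x_k$, $y_k=\bar g_k-\bar g_{k-1}$ and
> $$\widehat\mu_k=\frac{\|s_k\|^2+\varepsilon\mu_k^2}{m|s_k^Ty_k|+\varepsilon\mu_k}.\tag{2}$$
> Compute $\bar\mu_{k+1}$ by rule (A) or (G), and set $\mu_{k+1}=\min\{\bar\mu_{k+1},\mu_{\max}\}$.

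The published methods have $\varepsilon=0$. With discrete noise the denominator in (2) can then vanish. An arbitrarily small $\varepsilon>0$ prevents this.

### 2.1 The two update rules

*Arithmetic averaging* is the rule

$$\bar\mu_{k+1}=\eta\bar\mu_k+(1-\eta)\widehat\mu_k,\qquad \eta\in[0,1).\tag{A}$$

The choice $\eta=0$ gives SGD-BB. The choice $\eta>0$, $\beta=1-1/m$ gives the steplength of TRishBB_v2, whose trust region is treated in Remark 3.2.

*Geometric smoothing* is the rule

$$\bar\mu_{k+1}=\frac1{k+2}\prod_{j=1}^k\big[(j+2)\widehat\mu_j\big]^{1/k}.\tag{G}$$

With $\beta=1-10/m$ and $\mu_{\max}=\infty$, this is the method tested in [14, §5.2], where the symbol $\beta$ stands for our $1-\beta$. Rule (G) does not force any decay: if $\widehat\mu_j$ were a constant $\widehat\mu$, then $\bar\mu_k$ would tend to $\widehat\mu/e$.

### 2.2 The noise exponent

Let $S_k=\sum_tg_{k,t}$. Since $s_k=-\mu_kS_k$,

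$$\widehat\mu_k=\mu_kR_k,\qquad R_k=\frac{\|S_k\|^2+\varepsilon}{m|S_k^Ty_k|+\varepsilon}.\tag{3}$$

With $X_k=\log R_k$, rule (G) becomes

$$\log\bar\mu_{k+1}=\Big(1-\frac1k\Big)\log\bar\mu_k+\frac{\log\mu_k+X_k-d_k}{k},\qquad d_k=(k-1)\log\frac{k+2}{k+1},\tag{4}$$

and $\max\{0,1-3/k\}\le d_k\le1$.

The ratio $R_k$ is a function of $2m$ stochastic gradients. Let $R(x)$ be the same function of $2m$ independent copies of $g(x,\omega)$. The *noise exponents* are

$$\chi(x)=\mathbb E\log R(x),\qquad \chi_\eta(x)=\mathbb E\log\big(\eta+(1-\eta)R(x)\big).\tag{5}$$

They depend on the problem only through the law of $g(x,\omega)$. At a stationary point, this is the law of the noise.

## 3 Convergence Analysis

Write $\xi(x,\omega)=g(x,\omega)-\nabla f(x)$, and let $\Sigma(x)$ be its covariance matrix.

**Assumption 3.1.** The function $f$ is differentiable and $f_*=\inf f>-\infty$. For all $x,x'$, we have $\mathbb Eg(x,\omega)=\nabla f(x)$ and $\mathbb E\|g(x,\omega)-g(x',\omega)\|\le L\|x-x'\|$.

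**Assumption 3.2.** For every $p\ge1$, $\sup_x\mathbb E\|\xi(x,\omega)\|^p<\infty$. For some $\sigma>0$, $\Sigma(x)\succeq\sigma^2I$ for all $x$.

**Assumption 3.3.** Either $\varepsilon>0$, or $\xi(x,\omega)$ has a density bounded uniformly in $x$.

These assumptions are in force unless stated otherwise. If all iterates stay in a closed convex set, the last two are needed only there, since one can evaluate $\xi$ at the projection of $x$ onto that set.

Put $v_k=\nabla f(x_k)$ and $F_k=f(x_k)-f_*$, and let $v_{k,t},\xi_{k,t}$ be the gradient and the noise at $x_{k,t}$. The gradient is $L$-Lipschitz, so $\|v_k\|^2\le2LF_k$. For $\mu_k\le1/(2L)$,

$$\tfrac12\mu_k\|v_{k,t}\|^2\le f(x_{k,t})-f(x_{k,t+1})-\mu_kv_{k,t}^T\xi_{k,t}+L\mu_k^2\|\xi_{k,t}\|^2.\tag{6}$$

The first lemma compares $X_k$ with the noise exponent.

**Lemma 3.1.** Let $\mu_{\max}$ be sufficiently small. The following hold with constants independent of $k,\mu_0,\mu_1,\mu_{\max}$.

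(a) $\mathbb E_{k-1}X_k^2\le C(1+\|v_{k-1}\|)$ and $\mathbb EX_k^2\le C\sqrt k$.

(b) The function $\chi$ is continuous. Given $\Theta,\delta>0$, if $\mu_{\max}$ is small enough, then $|\mathbb E_{k-1}X_k-\chi(x_{k-1})|\le\delta$ whenever $\|v_{k-1}\|\le\Theta$.

(c) If $\|v_{k-1}\|\ge1$, then $\mathbb E_{k-1}X_k\ge\log\dfrac{\|v_{k-1}\|}{1+\mu_{\max}\|v_{k-1}\|}-C$.

(d) The variable $\zeta_K=\sup_{l\ge j\ge K}\big|\sum_{k=j}^l(X_k-\mathbb E_{k-1}X_k)/k\big|$ satisfies $\mathbb E\zeta_K^2\le CK^{-1/2}$, and $\zeta_K\to0$ almost surely.

Parts (a), (b) and (d) also hold with $\log(\eta+(1-\eta)R_k)$ and $\chi_\eta$ in place of $X_k$ and $\chi$.

*Proof.* See Appendix B.1. ∎

**Remark 3.1.** Fix a small threshold. A run with $\mu_k\to0$ coincides, for some $K$, with the run that uses the same samples and imposes this threshold from epoch $K$ on. Conditionally on the state at epoch $K$, Lemma 3.1 applies to the latter run for $k>K$. There are countably many $K$. Hence almost sure asymptotic statements on $\{\mu_k\to0\}$ may be proved with $\mu_{\max}$ as small as we like.

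**Lemma 3.2.** Almost surely on the event that $x_k$ converges to some $x_\infty$, we have $\mu_k\to0$ and the following.

(a) Under rule (A), $k^{-1}\log\mu_k\to\chi_\eta(x_\infty)$.

(b) Under rule (G), with $\chi=\chi(x_\infty)$, for every $\delta>0$ and all large $K$,

$$\tfrac12(k/K)^{\chi-1-\delta}\le\mu_k/\mu_K\le2(k/K)^{\chi-1+\delta}\qquad\text{for all }k\ge K.\tag{7}$$

*Proof.* For any vector $u$,

$$\mathbb E\|u+\xi\|^2\ge\|u\|^2+\sigma^2,\qquad \mathbb E\|u+\xi\|^4\le C(1+\|u\|^4).$$

Condition on everything before the last sample of epoch $k$. The Paley–Zygmund inequality gives

$$\mathbb P_k(\|S_k\|\ge c)\ge c.\tag{8}$$

If $\mu_k\ge\delta$ infinitely often, the conditional Borel–Cantelli lemma then gives $\|s_k\|\ge c\delta$ infinitely often. Thus convergence forces $\mu_k\to0$, and eventually $\mu_k=\bar\mu_k$.

Fix $\delta>0$ and an integer $\Theta$, and restrict to $\|\nabla f(x_\infty)\|<\Theta$. By Remark 3.1 and Lemma 3.1(b), we may assume that $|\mathbb E_{k-1}X_k-\chi(x_\infty)|\le\delta$ eventually.

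Under (G), $\log(\mu_{k+1}/\mu_k)=(X_k-d_k)/k$ for large $k$. Summing and using $\zeta_K\to0$ gives (7).

Under (A), $\log(\mu_{k+1}/\mu_k)=\log(\eta+(1-\eta)R_k)$ for large $k$. Parts (b) and (d) of Lemma 3.1 and Kronecker's lemma give (a). ∎

**Remark 3.2.** TRishBB takes the step $-\min\{\mu_k,\Delta/\|g\|\}g$. Its radius $\Delta$ depends on parameters $(\alpha,\gamma_1,\gamma_2)$ and satisfies $\Delta/\|g\|\ge\alpha\gamma_2$ [4]. The argument above, applied to the first step of each epoch, shows that convergence of its iterates forces $\mu_k\to0$.

This is impossible with a lower threshold $\mu_{\min}>0$. If $\mu_{\min}=0$, the trust region is eventually inactive on convergent runs. The nonconvergence results below therefore hold for every choice of $(\alpha,\gamma_1,\gamma_2)$.

### 3.1 Analysis with Arithmetic Averaging

**Theorem 3.1.** Consider rule (A), with any $x_0,\mu_0,\mu_1,\mu_{\max}$.

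(i) Let $\varepsilon=0$, and replace Assumption 3.3 by the condition that $\omega$ takes finitely many values. Almost surely, the run meets a zero denominator or does not converge.

(ii) Almost surely, $x_k$ does not converge to a point where $\chi_\eta>0$.

(iii) Let $\varepsilon=0$ and $\chi_\eta(z)<0$. Suppose that the laws of $g(x,\omega)$ and $g(z,\omega)$ are within $C\|x-z\|$ in total variation. Then $\mathbb P(x_k\to z)=0$.

*Proof.* (i) For even $k$, let $\omega_k^*$ maximize $\|g(x_k,\omega)\|$. The maximum is at least $\sigma$. With conditional probability bounded below, all $2m$ samples of epochs $k$ and $k+1$ equal $\omega_k^*$. So this happens infinitely often.

On a convergent run, (8) gives $\mu_k\to0$, and the stochastic gradients are bounded. Each $g(\cdot,\omega)$ is Lipschitz. At the epochs just described, all $2m$ gradients are therefore within $C(\mu_k+\mu_{k+1})$ of $g(x_k,\omega_k^*)$, where constants may depend on the run. For large $k$ it follows that

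$$\|S_k\|,\|S_{k+1}\|\ge m\sigma/2,\qquad\|y_k\|\le C,\qquad\|y_{k+1}\|\le C(\mu_k+\mu_{k+1}).$$

Since $R_j\ge\|S_j\|/(m\|y_j\|)$, we obtain first $\mu_{k+1}\ge c\mu_k$ and then

$$\mu_{k+2}\ge \frac{c\,\mu_{k+1}}{\mu_k+\mu_{k+1}}\ge c.$$

This contradicts $\mu_k\to0$.

(ii) This follows from Lemma 3.2(a) and $\mu_k\to0$.

(iii) On $\{x_k\to z\}$ the steplengths decay geometrically, and $\|\xi_{k,t}\|\le k$ eventually. Hence $\sum_{k,t}\|x_{k,t}-z\|<\infty$.

By successive maximal couplings, construct vectors $g'_{k,t}$ that have the law of $g(z,\omega)$, are independent of the past, and differ from $g_{k,t}$ with conditional probability at most $C\|x_{k,t}-z\|$. On $\{x_k\to z\}$ the two sequences eventually agree.

Use primes for quantities built from $g'$, and put $\rho_k=\eta+(1-\eta)R'_k$. Convergence to $z$ then implies, for some $K\ge1$,

$$h:=\frac{x_K-z}{\mu_K}=S'_K+\rho_Ku,\qquad u=\sum_{j>K}S'_j\prod_{i=K+1}^{j-1}\rho_i,$$

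with a convergent series. We show that this identity has probability zero for each $K$.

Condition on the epochs before $K$, on $\bar g'_K$, and on the vectors $g'$ of the epochs after $K$. This fixes $h$, $u$ and $y'_K$. The vector $S'_K$ still has a density, because the weights $w_t$ are not all equal.

If $n\ge2$, the identity confines $S'_K$ to a line, which has probability zero. If $n=1$, it reads

$$S'_K+\eta u+(1-\eta)\frac{u|S'_K|}{m|y'_K|}=h.$$

This equation has at most two solutions unless $\eta u=h$ and $(1-\eta)|u|=m|y'_K|$. These two conditions imply $(1-\eta)|h|=\eta m|y'_K|$. For $\eta>0$ this event is null because $y'_K$ has a density given the past. For $\eta=0$ it is null because $x_K$ has a density. ∎

### 3.2 Analysis with Geometric Smoothing

We first give the necessary condition. Then we prove sufficiency, for general functions and under the Polyak–Łojasiewicz condition.

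**Theorem 3.2.** Consider rule (G), with any $x_0,\mu_0,\mu_1,\mu_{\max}$, and let $\nabla f(z)=0$. If $\chi(z)<0$ or $\chi(z)>1$, then $\mathbb P(x_k\to z)=0$.

*Proof.* If $\chi(z)>1$, then (7) contradicts $\mu_k\to0$. Let $\chi=\chi(z)<0$ and $\delta=|\chi|/2$. Let $\tau=\tau_K$ be the first $k\ge K$ at which the inequalities in (7) fail. This is a stopping time, and

$$\sum_{K\le k<\tau}\mu_k\le CK\mu_K.$$

Put

$$M=\sum_{K\le k<\tau}\mu_k\sum_t\xi_{k,t},\qquad \varrho^2=\|x_K-z\|^2+K\mu_K^2.$$

Let $M^*$ be the supremum of the norms of the partial sums of $M$, taken one sample at a time. Before $\tau$ we have $\mu_k\le2\mu_K(k/K)^{-1-\delta}$, so the Burkholder and Minkowski inequalities give $\mathbb E_K(M^*)^4\le C(K\mu_K^2)^2$. The lower bound in (7) gives

$$\mathbb E_K\|M\|^2\ge cK\mu_K^2\,\mathbb P_K(\tau>2K).$$

Suppose that $K\mu_K$ is small and $\mathbb P_K(\tau>2K)\ge1/2$. Since $\|\nabla f(x)\|\le L\|x-z\|$, all iterates from $x_K$ to $x_\tau$ are within $2(\|x_K-z\|+M^*)$ of $z$. If $\tau=\infty$ they converge, and $x_\tau$ denotes their limit. In both cases,

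$$\|x_\tau-z-(x_K-z-M)\|\le CK\mu_K(\|x_K-z\|+M^*).$$

Because $\mathbb E_KM=0$, we have $\mathbb E_K\|x_K-z-M\|^2\ge c\varrho^2$. For $K\mu_K$ small enough, therefore,

$$\mathbb E_K\|x_\tau-z\|^2\ge c\varrho^2,\qquad\mathbb E_K\|x_\tau-z\|^4\le C\varrho^4.$$

The Cauchy–Schwarz inequality gives $\mathbb P_K(x_\tau\ne z)\ge c$, with $c$ independent of $K$.

Let $E=\{x_k\to z\}$. By Lemma 3.2, the indicator of $E\cap\{\tau_K=\infty\}$ tends almost surely to that of $E$. Lévy's zero–one law, in its dominated form, gives

$$\mathbb P_K(E\cap\{\tau_K=\infty\})\to1\quad\text{on }E.$$

On $E$ we also have $K\mu_K\to0$. The preceding bound thus applies for all large $K$ and contradicts this limit, unless $\mathbb P(E)=0$. ∎

For the converse we use the condition

$$\underline\chi:=\inf_x\chi(x)>0,\qquad\overline\chi:=\lim_{\delta\downarrow0}\ \sup_{\|\nabla f(x)\|\le\delta}\chi(x)<1.\tag{9}$$

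Let $\mathcal G$ be the event that, for some $\gamma>0$,

$$k^{\gamma-1}\le\mu_k\le k^{-\gamma}\ \text{ for all large }k,\qquad\text{and}\qquad\sum_{k\ge1}\frac{\|\nabla f(x_k)\|^2}{k}<\infty.$$

**Theorem 3.3.** Consider rule (G), suppose that (9) holds, and let $x_0$ be arbitrary.

(i) There is $\mu^\circ>0$ such that $\mathbb P(\mathcal G)=1$ whenever $\mu_{\max}\le\mu^\circ$.

(ii) For every $\mu_{\max}$, including $\mu_{\max}=\infty$, $\mathbb P(\mathcal G)\to1$ as $\mu_0,\mu_1\to0$.

On $\mathcal G$, $\ \frac1K\sum_{k=1}^K\|\nabla f(x_k)\|^2\to0$.

*Proof.* The last assertion is Kronecker's lemma.

Fix $\chi_0\in(0,\underline\chi)$ and $\chi_1\in(\overline\chi,1)$. There is $C_1$ such that, for all sufficiently small $\mu_{\max}$,

$$\chi_0\le\mathbb E_{k-1}X_k\le\chi_1+C_1\|v_{k-1}\|^2.\tag{10}$$

The lower bound follows from Lemma 3.1(c) for large gradients and from (b) for the others. The upper bound follows from (b) for small gradients and from (a) for the others. Also, by (4),

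$$\log\mu_k+\frac{X_k-d_k}k\le\log\bar\mu_{k+1}\le\log\bar\mu_k+\frac{X_k-d_k}k.\tag{11}$$

Fix $K\ge4$ and let $\Omega_K=\{\zeta_K\le1/4\}$, so that $\mathbb P(\Omega_K)\ge1-CK^{-1/2}$. Below, $\Xi$ denotes nonnegative random variables that are bounded in probability uniformly in $K,\mu_0,\mu_1$.

*Step 1: lower bound on the steplengths.* Let $K\le j\le k$. Let $i$ be the last index in $[j,k]$ with $\mu_i=\mu_{\max}$, or $i=j$ if there is none. Then $\mu_i\ge\mu_j$, and $\mu_l=\bar\mu_l$ for $i<l\le k$. Summing the left inequality of (11) from $i$ gives

$$\log(\mu_k/\mu_j)\ge-\zeta_K-(1-\chi_0)\big(1/K+\log(k/j)\big).$$

Hence, on $\Omega_K$,

$$k\mu_k\ge\tfrac12\,j\mu_j\,(k/j)^{\chi_0}.\tag{12}$$

In particular, $\tau=\min\{k\ge K:k\mu_k\ge1\}$ is finite on $\Omega_K$.

*Step 2: bound on the gradients.* Define the adapted, nonincreasing weights

$$q_k=1/\max\{1,K\mu_K,\dots,k\mu_k\}.$$

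Always $q_k\mu_k\le1/k$. By (12), $q_k\mu_k\ge1/(2k)$ for $k\ge\tau$ on $\Omega_K$.

Multiply (6) by $q_k$ and sum over $t$ and over $K\le k\le l$. With $A_l=\sum q_k\mu_k\|v_{k,t}\|^2$, summation by parts gives

$$\tfrac12A_l\le F_K+N_l+L\sum q_k\mu_k^2\|\xi_{k,t}\|^2,\qquad N_l=-\sum q_k\mu_kv_{k,t}^T\xi_{k,t}.$$

The martingale $N$, indexed by single samples, has predictable variation $\langle N\rangle_l\le CA_l$. The Dubins–Savage inequality [5] states that

$$\mathbb P\big(\sup(N-\lambda\langle N\rangle)>u\big)\le(1+\lambda u)^{-1}\qquad(\lambda,u>0).$$

Thus $N_l\le A_l/4+\Xi$ for all $l$.

Replacing $\|\xi_{k,t}\|^2$ by its conditional mean changes the last sum by an $L^2$-bounded martingale, since $q_k\mu_k^2\le1/k$. Moreover $\mu_k<1/k$ for $K\le k<\tau$. Therefore, on $\Omega_K$,

$$\sum_{k=\tau}^l\frac{\|v_k\|^2}k\le8F_K+\Xi+C_2\sum_{k=\tau}^l\frac{\mu_k}k,\tag{13}$$

where $C_2$ does not depend on $\mu_{\max}$.

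*Step 3: upper bound on the steplengths.* Choose $\mu^\circ$ so small that the preceding estimates hold and $C_1C_2\mu^\circ\le(1-\chi_1)/2$. Sum the right inequality of (11), and use (10), (13) and $\mu_k\le\mu^\circ$. On $\Omega_K$, for all $l\ge\tau$,

$$\log\bar\mu_{l+1}\le\log\bar\mu_{\tau+1}-\frac{1-\chi_1}2\log\frac l\tau+CF_K+\Xi.\tag{14}$$

So $\mu_l$ decays polynomially, and the right side of (13) stays bounded. Together with (12), this shows that $\mathcal G$ holds almost surely on $\Omega_K$. Letting $K\to\infty$ proves (i).

*Step 4: removing the threshold.* It suffices to show that the run with threshold $\mu^\circ$ never reaches that threshold, with probability tending to one as $\mu_0,\mu_1\to0$. Such a run coincides with the run for any larger threshold.

By Lemma 3.1(a), $\sup_k|X_k|/k\le\Xi$. Fix $K>1/\mu^\circ$. By (11), as $\mu_0,\mu_1\to0$ we have $\max_{1\le k\le K}\bar\mu_k\to0$ and $x_K\to x_0$ in probability. Thus, with probability tending to one, $\tau>K$, $F_K\le F_0+1$, and $\bar\mu_k<1/K$ for all $k<\tau$.

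On the intersection of this event with $\Omega_K$, two applications of (11), followed by (14), give

$$\sup_k\log\bar\mu_k\le-\log K+\Xi.$$

Taking $K$ large proves (ii). ∎

**Theorem 3.4.** In the setting of Theorem 3.3, suppose that $\|\nabla f\|^2\ge2\lambda(f-f_*)$ for some $\lambda>0$. Then $f(x_k)\to f_*$ almost surely on $\mathcal G$.

If $f$ is strongly convex with minimizer $x_*$, then almost surely on $\mathcal G$ we have $x_k\to x_*$ and

$$\lim_{k\to\infty}\frac{\log\mu_k}{\log k}=\limsup_{k\to\infty}\frac{\log(f(x_k)-f_*)}{\log k}=\chi(x_*)-1.\tag{15}$$

*Proof.* By Remark 3.1 we may take $\mu_{\max}$ small. By (6), one step changes the gap $F$ into

$$F^+\le(1-\lambda\mu)F+D,\qquad D=-\mu v^T\xi+L\mu^2\|\xi\|^2.$$

Conditionally on the past, $\mathbb ED\le C\mu^2$ and $\mathbb E|D|^j\le C(\mu^jF^{j/2}+\mu^{2j})$ for $j\ge2$.

Raise the inequality to an integer power $p$ and expand. Every term after the first has mean bounded by terms $C\mu\cdot\mu^iF^{p-i}$ with $0<i\le p$. Young's inequality, followed by iteration over an epoch, gives

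$$\mathbb E_kF_{k+1}^p\le(1-\lambda\mu_k/2)F_k^p+C\mu_k^{p+1}.$$

Fix $\gamma>0$ and put $Z_k=k^{\gamma p-1}F_k^p$. Then $\mathbb E_kZ_{k+1}\le(1+a_k)Z_k+b_k$, where

$$a_k=\big[(1+1/k)^{\gamma p-1}(1-\lambda\mu_k/2)-1\big]^+,\qquad b_k=Ck^{\gamma p-1}\mu_k^{p+1}.$$

By the Robbins–Siegmund theorem [12], $Z_k$ converges almost surely on $\{\sum(a_k+b_k)<\infty\}$. This event occurs if $k\mu_k\to\infty$ and $\mu_k=O(k^{-\gamma})$. Since $p$ is arbitrary, these two conditions imply $F_k\le k^{-\gamma+o(1)}$. This proves the first assertion.

Let $f$ be strongly convex. Then $x_k\to x_*$, and Lemma 3.2 gives $\mu_k=k^{\chi-1+o(1)}$ with $\chi=\chi(x_*)\in(0,1)$. Letting $\gamma\uparrow1-\chi$ shows that the upper limit in (15) is at most $\chi-1$.

Suppose that it is smaller. Write $e=x-x_*$. Since $\|\xi_{k,t}\|\le k^{o(1)}$, we have $\|e_{k,t}\|^2=O(k^{\chi-1-\delta})$ for some $\delta>0$. Expand $\|e_{k,t+1}\|^2$, multiply by $k^2$, and sum over $t$ and $1\le k\le K$:

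$$\sum k^2\mu_k^2\|g_{k,t}\|^2\le K^2\|e_{K+1}\|^2+2L\sum k^2\mu_k\|e_{k,t}\|^2+2\sum k^2\mu_ke_{k,t}^T\xi_{k,t}.$$

By (8) and the martingale strong law, a positive fraction of the epochs in $[K/2,K]$ have $\|S_k\|\ge c$. So the left side is at least $K^{2\chi+1-o(1)}$.

The first two terms on the right are at most $K^{2\chi+1-\delta+o(1)}$. The third is a martingale with predictable variation at most $K^{3\chi+2-\delta+o(1)}$, so it is at most $K^{3\chi/2+1+o(1)}$. This is a contradiction. ∎

## 4 Evaluation of the Noise Exponent

Let $\beta=1-b/m$, so that $b=10$ in [14] and $b=1$ in [4]. Both papers take $m$ to be one pass over the data, and we consider large $m$. Put

$$a=1-e^{-b},\qquad r^2=b(1-e^{-2b}).$$

For independent $U,U'\sim N(0,\Sigma)$, let $V=aU+\sqrt{r^2-a^2}\,U'$, and define

$$\Gamma(\theta,\Sigma)=\mathbb E\log\frac{\|\theta+U\|^2}{|(\theta+U)^TV|},\qquad\Gamma_n=\Gamma(0,I_n).$$

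The next lemma shows that, for long epochs, the noise matters only through its covariance.

**Lemma 4.1.** Put $\theta(x)=\sqrt m\,\nabla f(x)$. For every $\Theta>0$,

$$\sup_{\|\theta(x)\|\le\Theta}\big|\chi(x)-\Gamma(\theta(x),\Sigma(x))\big|\to0\qquad(m\to\infty).$$

The function $\Gamma$ is continuous for $\Sigma\succ0$. If $m\ge2b$ and $\|\theta(x)\|\ge1$, then $\chi(x)\ge\log\|\theta(x)\|-C$, with $C$ independent of $m$. Both estimates are uniform over problems with the same $n,\varepsilon$ and the same constants in Assumptions 3.2 and 3.3.

*Proof.* See Appendix B.2. ∎

**Lemma 4.2.** Let $\Sigma\succ0$ and $\theta\in\mathbb R^n$.

(a) For every $b$, $\ \Gamma(\theta,\Sigma)\ge-\log r$ and $\Gamma(0,\Sigma)\le\frac13-\log a$.

(b) If $b=10$ and $n\le5$, then $\Gamma(0,\Sigma)<-0.004$.

(c) If $b=10$, $n\ge6$ and $\Sigma$ is a multiple of the identity, then $\Gamma(\theta,\Sigma)\ge\Gamma_n>0$.

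*Proof.* See Appendix B.3. ∎

Table 1 shows the change of sign. Its entries come from the series (17) in Appendix B.3.

**Table 1.** The exponent $\Gamma_n$ for $b=10$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\Gamma_n$ | −1.151 | −0.509 | −0.251 | −0.106 | −0.011 | 0.054 | 0.102 |

**Theorem 4.1.** There is $m_0$, depending only on $n,\varepsilon$ and the constants in Assumptions 3.2 and 3.3, such that the following hold for all $m\ge m_0$.

(i) Let $\beta=1-10/m$ and $n\le5$. Under rule (G), $\mathbb P(x_k\to z)=0$ for every stationary point $z$ and all $x_0,\mu_0,\mu_1,\mu_{\max}$.

(ii) Let $\beta=1-10/m$ and $n\ge6$, and let each $\Sigma(x)$ be a multiple of the identity. Then (9) holds, so Theorems 3.3 and 3.4 apply to rule (G).

(iii) Let $\beta=1-1/m$, with any dimension and any covariance. Under rule (A), $x_k$ almost surely does not converge. Under rule (G), Theorems 3.3 and 3.4 apply, with $0.07\le\underline\chi\le\overline\chi\le0.8$.

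*Proof.* Part (i) follows from Lemmas 4.1 and 4.2(b) and Theorem 3.2.

For the other parts, use Lemma 4.1 to choose $\Theta$, independent of $m$, such that $\chi(x)\ge1$ when $\|\theta(x)\|\ge\Theta$. At the remaining points, $\chi$ is uniformly close to $\Gamma$. The matrices $\Sigma(x)$ lie in a compact set of positive definite matrices, so Lemma 4.2(a) gives

$$\overline\chi\le\tfrac13-\log a+o(1).$$

Lemma 4.2(c) now proves (ii).

For $b=1$, we have $-\log r>0.072$ and $\frac13-\log a<0.793$. This gives the bounds in (iii). By concavity of the logarithm, $\chi_\eta\ge(1-\eta)\chi>0$ everywhere, so Theorem 3.1(ii) applies to rule (A). ∎

As $n\to\infty$, formula (16) below gives $\Gamma_n\to-\log a$, which is about $5\cdot10^{-5}$ for $b=10$. In high dimension with isotropic noise, the smoothed steplength thus decays almost exactly like $1/k$, whatever the curvature. This is the trend observed in [14, §5.2].

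## 5 Conclusion

Near a solution, the accumulated BB steplength is governed by the noise exponent. Under arithmetic averaging, a nonzero exponent makes the steplength either fail to vanish or vanish too fast. Geometric smoothing turns the exponent into a power law, and convergence depends on whether it lies between zero and one. For long epochs, the weights of TRishBB_v2 place it there for every nondegenerate noise, while the original weights of SGD-BB do not.

Several cases are not settled here:

- the borderline values $\chi\in\{0,1\}$ and, for noise with a density, $\chi_\eta=0$;
- sufficiency when both the initial steplengths and $\mu_{\max}$ are large;
- rule (G) on finite sums with $\varepsilon=0$;
- random reshuffling, which is used in the experiments of [4] with TRishBB_v2.

## Appendix A. Some intermediate results

**Lemma A.1.** Let $\xi$ have a bounded density and a finite $n$-th moment. For all unit vectors $u$, all $p\in\mathbb R^n$, $h\in\mathbb R$ and $t>0$,

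$$\mathbb P(|u^T\xi-h|\le t)\le Ct^{1/2},\qquad\mathbb P\big(\big|\|\xi-p\|^2-h\big|\le t\big)\le Ct^{1/4}.$$

*Proof.* We may assume $t\le1$. We have $\mathbb P(\|\xi\|>\rho)\le C\rho^{-n}$. Every line parallel to $u$ meets the first set in length $2t$, and meets the second in length at most $2\sqrt{2t}$. The two probabilities are therefore at most

$$C(t\rho^{n-1}+\rho^{-n})\qquad\text{and}\qquad C(\sqrt t\,\rho^{n-1}+\rho^{-n}).$$

Take $\rho=t^{-1/(2n)}$ and $\rho=t^{-1/(4n)}$, respectively. ∎

For $Z\sim N(0,I_n)$ and $\|\theta\|^2=t$, put $G_n(t)=\mathbb E\log\|\theta+Z\|^2$. For scalar $Z$, put

$$\Psi(t)=\tfrac12\big(\log t-G_1(t)\big)=-\mathbb E\log|1+Z/\sqrt t|.$$

**Lemma A.2.**

(a) The function $G_1$ is concave, and
$$G_1(t)-G_1(0)=\sum_{j\ge1}\frac{(-1)^{j-1}t^j}{j\,(2j-1)!!}.$$
The partial sums are alternately upper and lower bounds.

(b) $G_n(t)-G_n(0)\ge\log(1+t/n)$ and $G_1(t)-G_1(0)\le2\log(1+3t/4)$.

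(c) For some $t_0\in(3/2,2)$, the function $\Psi$ increases from $-\infty$ on $(0,t_0]$ and decreases to $0$ on $[t_0,\infty)$. Moreover $\Psi(t_0)<1/3$.

*Proof.* The variable $\|\theta+Z\|^2$ is chi-square with $n+2J$ degrees of freedom, where $J$ is Poisson with mean $t/2$. Differentiating this mixture gives $G_n'(t)=\mathbb E(n+2J)^{-1}$. Jensen's inequality gives $G_n'(t)\ge1/(n+t)$, and the first bound in (b) follows.

For $n=1$,

$$G_1'(t)=\int_0^1e^{-t(1-u^2)/2}\,du=1-\frac t3+\frac{t^2}{15}-\frac{t^3}{105}+\cdots.$$

The Taylor bounds for the exponential give (a).

Next, comparison of power series shows that, for $z\ge0$,

$$e^z-\Big(z+\frac23\Big)\int_0^1e^{zu^2}du\ge\frac13-\frac{2z}9+\frac{z^2}{10}>0.$$

Indeed, the omitted coefficients are $\frac1{j!}\big(1-\frac{j}{2j-1}-\frac2{3(2j+1)}\big)>0$ for $j\ge3$. With $z=t/2$ we obtain $G_1'(t)\le2/(t+4/3)$, which completes (b).

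For (c), let $h(u)=uG_1'(u^2)=e^{-u^2/2}\int_0^ue^{s^2/2}ds$. With $t=u^2$,

$$2t\Psi'(t)=1-tG_1'(t)=1-uh(u)=h'(u).$$

At a zero of $h'$ we have $h''=-h<0$, so $h'$ changes sign at most once. The Taylor bounds give $tG_1'(t)\le0.975$ at $t=3/2$ and $tG_1'(t)\ge1.04$ at $t=2$. This locates $t_0$. The limits of $\Psi$ follow from its definition.

Finally, $G_1(0)=\mathbb E\log Z^2>-1.2704$, so (a) gives

$$2\Psi(t)\le\log t+1.2704-t+t^2/6.$$

The right side is increasing and is less than $0.64$ at $t=2$. ∎

## Appendix B. Proofs from Sections 3 and 4

### B.1 Proof of Lemma 3.1

Take $\mu_{\max}\le\min\{1,1/(2L)\}$ and write $v=v_{k-1}$. Let $N$ be the sum of the norms of the $2m$ noise vectors of epochs $k-1$ and $k$. All its conditional moments are bounded. By induction over these steps, each iterate $x$, with its gradient $g$ and noise $\xi$, satisfies

$$\|x-x_{k-1}\|+\|g-v-\xi\|\le C\mu_{\max}(\|v\|+N).$$

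(a) The positive parts of the logarithms of the numerator and denominator in (3) are at most $C\log(2+\|v\|+N)$. If $\varepsilon>0$, the negative parts are bounded.

If $\varepsilon=0$, condition on everything before the last noise vector $\xi$ of epoch $k$. Then $\|S_k\|^2$ and $S_k^Ty_k/(1-\beta)$ both have the form $\|\xi-p\|^2-h$, and Lemma A.1 applies.

In both cases, the numerator and the denominator are each at most $t$ with conditional probability at most $Ct^{1/4}$. So the negative parts of their logarithms have bounded second moments. This proves the first bound. By (6), $\mathbb EF_k\le F_0+Ck$, hence $\mathbb E\|v_{k-1}\|\le C\sqrt k$. This proves the second.

(b) Let $g'$ be the $2m$ gradients evaluated at $x_{k-1}$ with the same samples, and let $X'$ be the logarithm of their ratio. Then

$$\mathbb E_{k-1}X'=\chi(x_{k-1}),\qquad\mathbb E_{k-1}\|g-g'\|\le C\mu_{\max}(1+\Theta).$$

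The estimates in (a) also apply to $X'$.

For $\rho\ge1$, consider the event that all gradients of both arrays have norm at most $\rho$, and that both numerators and both denominators are at least $1/\rho$. On this event, $|X_k-X'|\le C\rho^2\sum\|g-g'\|$. Its complement has conditional probability at most $C_\Theta\rho^{-1/4}$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{k-1}|X_k-X'|\le C_\Theta(\rho^2\mu_{\max}+\rho^{-1/8}).$$

Choose $\rho$ large and then $\mu_{\max}$ small. The same comparison for arrays evaluated at two nearby fixed points proves that $\chi$ is continuous.

(c) We have

$$\|S_k-mv\|+\|y_k\|\le C(\mu_{\max}\|v\|+N).$$

For small $\mu_{\max}$, it follows that $\|S_k\|\ge\|v\|$ except with conditional probability at most $C/\|v\|$. The bound on negative parts gives

$$\mathbb E_{k-1}\log(\|S_k\|^2+\varepsilon)\ge2\log\|v\|-C.$$

Jensen's inequality gives

$$\mathbb E_{k-1}\log(m|S_k^Ty_k|+\varepsilon)\le\log\big(C\|v\|(1+\mu_{\max}\|v\|)\big).$$

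Subtracting proves (c).

(d) The variables $X_k-\mathbb E_{k-1}X_k$ with even $k$ are martingale differences, and so are those with odd $k$. Doob's inequality and (a) give $\mathbb E\zeta_K^2\le C\sum_{k\ge K}k^{-3/2}$. Since $\zeta_K$ is nonincreasing, it tends to zero almost surely.

The last assertion holds because $X\mapsto\log(\eta+(1-\eta)e^X)$ is $1$-Lipschitz and vanishes at $0$. ∎

### B.2 Proof of Lemma 4.1

Here $m\ge2b$, and constants do not depend on $m$. For independent copies $\xi_t,\xi'_t$ of $\xi(x,\omega)$, put

$$U_m=\frac1{\sqrt m}\sum_t\xi_t,\qquad V_m=\sqrt m\sum_tw_t(\xi_t-\xi'_t),\qquad P=\theta(x)+U_m.$$

Then

$$R(x)=\frac{\|P\|^2+\varepsilon/m}{|P^TV_m|+\varepsilon/m}.$$

The weights satisfy $c\le mw_t\le C$, $\ \sum w_t\to a$ and $2m\sum w_t^2\to r^2$.

Let $Y$ be $U_m$ or $\sqrt m\sum w_t\xi'_t$. For a unit vector $u$ and $h\in\mathbb R$, the Berry–Esseen theorem gives

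$$\mathbb P(|u^TY-h|\le s)\le C(s+m^{-1/2}).$$

If $\varepsilon=0$, conditioning on all summands but one and using Lemma A.1 also gives the bound $C(\sqrt m\,s)^{1/2}$, which we use for $s<1/m$. In both cases of Assumption 3.3, we conclude that

$$\mathbb P(|u^TY-h|\le s)\le Cs^{1/4}\qquad\text{for all }s\ge\sqrt{\varepsilon/m}.$$

Suppose that the numerator or the denominator of $R(x)$ is at most $s^2$. Then $s\ge\sqrt{\varepsilon/m}$, and either $\|P\|\le s$ or $|P^TV_m|\le s\|P\|$. The last bound, applied conditionally on the $\xi_t$ in the second case, shows that this has probability at most $Cs^{1/4}$. So the negative parts of both logarithms are bounded in $L^2$. The positive parts are bounded in $L^2$ when $\|\theta(x)\|\le\Theta$.

Take any sequence of problems and points with $m\to\infty$ and $\|\theta(x)\|\le\Theta$. Along a subsequence, $(\theta(x),\Sigma(x))\to(\theta,\Sigma)$ with $\Sigma\succ0$. Lyapunov's central limit theorem gives $(U_m,V_m)\to(U,V)$ in law. The limiting numerator and denominator are almost surely nonzero, so uniform integrability gives $\chi(x)\to\Gamma(\theta,\Sigma)$. The same integrability argument for Gaussian vectors shows that $\Gamma$ is continuous. This proves the uniform convergence.

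For $\|\theta(x)\|\ge1$, Chebyshev's inequality gives

$$\mathbb P\big(\|P\|\le\|\theta(x)\|/2\big)\le C/\|\theta(x)\|^2.$$

So the mean logarithm of the numerator is at least $2\log\|\theta(x)\|-C$. By Jensen's inequality, that of the denominator is at most $\log\|\theta(x)\|+C$. ∎

### B.3 Proof of Lemma 4.2

(a) By Anderson's inequality [1], $\|\theta+U\|$ is stochastically larger than $\|U\|$. The vector $V$ has the law of $rU$. By the Cauchy–Schwarz inequality,

$$\Gamma(\theta,\Sigma)\ge\mathbb E\log\|\theta+U\|-\mathbb E\log\|V\|\ge-\log r.$$

Put $\kappa=a^2/(r^2-a^2)$ and $Q=\|U\|^4/(U^T\Sigma U)$. Given $U$, the variable $U^TU'$ is centred normal with variance $U^T\Sigma U$. Hence

$$\Gamma(0,\Sigma)=-\log a+\mathbb E\Psi(\kappa Q).\tag{16}$$

Lemma A.2(c) gives the upper bound.

(b) By the Cauchy–Schwarz inequality, $Q\le Q_n:=U^T\Sigma^{-1}U$, with equality for $\Sigma=I$. The variable $Q_n$ is chi-square with $n$ degrees of freedom.

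For $b=10$ we have $\log(r^2-a^2)=2.19723$ and $\kappa=0.11110$, to five decimals. Insert Lemma A.2(a) into (16) and use the moments of $Q_n$. With $\psi$ the digamma function,

$$2\Gamma_n=-\log(r^2-a^2)+\psi\Big(\frac n2\Big)-\psi\Big(\frac12\Big)+\sum_{j\ge1}\frac{(-\kappa)^j}{j}\,\frac{n(n+2)\cdots(n+2j-2)}{(2j-1)!!}.\tag{17}$$

Truncation after an odd number of terms gives a lower bound, and after an even number an upper bound. In particular,

$$2\Gamma_5\le-\log(r^2-a^2)+\frac83-5\kappa+\frac{35}6\kappa^2-7\kappa^3+\frac{33}4\kappa^4<-0.022,$$

$$2\Gamma_6\ge-\log(r^2-a^2)+\frac32+2\log2-6\kappa>0.022.$$

Let $\Psi^*(t)=\Psi(\min\{t,t_0\})$. This function is nondecreasing, and

$$\Psi\le\Psi^*\le\Psi+\tfrac13\mathbf 1_{\{t>3/2\}}.$$

For $n\le5$, the variable $Q$ is stochastically smaller than $Q_5$. Since $\kappa<1/9$ and $\mathbb P(Q_5>13.5)<0.02$,

$$\Gamma(0,\Sigma)\le-\log a+\mathbb E\Psi^*(\kappa Q_5)\le\Gamma_5+\frac{0.02}3<-0.004.$$

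(c) Since $-\log a<10^{-4}$, the bound on $\Gamma_6$ gives $\mathbb E\Psi(\kappa Q_6)>0$. By Lemma A.2(c), the function $\Psi(\kappa q)$ is negative for $q$ below some $q_0$ and positive above it. For $n\ge6$, therefore,

$$\mathbb E\big[Q_6^{(n-6)/2}\Psi(\kappa Q_6)\big]\ge q_0^{(n-6)/2}\,\mathbb E\Psi(\kappa Q_6)>0.$$

The left side is a positive multiple of $\mathbb E\Psi(\kappa Q_n)$. Hence $\Gamma_n>0$.

It remains to treat $\theta\ne0$. By scaling, take $\Sigma=I$. Put $t=\|\theta\|^2$ and $\nu=1-a^2/r^2>3/4$. We can write $V=rY$ and $U=(a/r)Y+\sqrt\nu\,Y'$, with $Y,Y'$ independent standard normal vectors. Up to a constant independent of $\theta$,

$$\Gamma(\theta,I)=G_n(t)-\frac12\,\mathbb E\,G_1\bigg(\frac1\nu\Big(\frac{\theta^TY}{\|Y\|}+\frac ar\|Y\|\Big)^2\bigg).$$

Given $\|Y\|$, the argument of $G_1$ has mean $H+t/(n\nu)$, where $H=a^2\|Y\|^2/(r^2\nu)$ is its value at $\theta=0$. Since $G_1$ is concave, Jensen's inequality applies, and $G_1(H+s)-G_1(H)\le G_1(s)-G_1(0)$ for $s\ge0$. Lemma A.2(b) then gives

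$$\Gamma(\theta,I)-\Gamma_n\ge\log\Big(1+\frac tn\Big)-\log\Big(1+\frac{3t}{4n\nu}\Big)\ge0.\qquad∎$$
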